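# A Regularized Bundle Method for Every Lipschitz Risk, with Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

The convergence theorem of Do and Artières for their non-convex regularized bundle method (NRBM) rests on an unverified hypothesis about the run of the algorithm. We show that without it NRBM can drive its gap to zero at a non-stationary point. We then give a randomized variant whose cluster points are almost surely stationary for every Lipschitz risk. We determine, up to an absolute constant, the number of oracle calls needed to pass the classical stopping test of non-convex bundle methods, and the variant attains this number without tuning. An extension finds points satisfying a stronger condition than Goldstein stationarity, at the known cost of Goldstein stationarity up to one logarithm.

## 2. Introduction

We consider the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\tag{1}$$

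where the risk $R$ is $G$-Lipschitz. Do and Artières (2012a,b) prove that the gap of NRBM falls below $\epsilon$ within $O(G^2/(\lambda\epsilon))$ iterations. To conclude that cluster points are stationary, they assume that only finitely many cutting planes have their slope modified. They leave open the design of a fast method with a complete proof.

We solve this problem. Let $\kappa\in[0,G]$ be such that $R$ is the sum of a convex function and a $\kappa$-Lipschitz function. The value $\kappa=G$ is always allowed. Our algorithm stores a constant number of vectors and knows neither $G$ nor $\kappa$. Its cluster points are almost surely stationary. Its gap, which certifies approximate stationarity, falls below $\epsilon\le G^2/\lambda$ after

$$O\!\left(\frac{G^2}{\lambda\epsilon}\Big(1+\frac{\kappa^2}{\lambda\epsilon}\Big)\right)\tag{2}$$

oracle calls in expectation. No randomized algorithm does better in high dimension. Thus the rate stated for NRBM is achievable on this class, with a valid certificate, exactly when $\kappa^2=O(\lambda\epsilon)$. A finer bound also gives the rate $O(1/\epsilon)$ for each piecewise affine risk.

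Classical non-convex bundle methods converge under semismoothness assumptions (Kiwiel, 1985), and rates are known for weakly convex objectives (Liang et al., 2023). For a general $L$-Lipschitz objective with initial suboptimality $\Delta$, the closest work concerns $(\delta,\eta)$-Goldstein points. At such a point, some convex combination of subgradients taken within distance $\delta$ has norm at most $\eta$. Randomized methods find one in $O(\Delta L^2/(\delta\eta^3))$ calls (Cutkosky et al., 2023; up to a logarithm, Zhang et al., 2020, and Davis et al., 2022). Kornowski (2026a) proves a matching lower bound, and a parameter-free method is also available (arXiv:2612.10233).

The bundle stopping test asks for more, since the cutting planes must also be accurate at the returned point. For $R(w)=G|w|$, the point $w=\delta$ is $(\delta,0)$-Goldstein but has gap at least $G\delta$. Applying the Goldstein bounds therefore requires $\delta\approx\epsilon/G$ and gives $(G^2/(\lambda\epsilon))^{5/2}$ calls. This is the best earlier bound we know for general Lipschitz risks. Even for $\kappa=G$, (2) lowers the exponent to the optimal value $2$.

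Section 3 describes the method and Section 4 analyzes it.

## 3. Randomized Regularized Bundle Method (RRBM)

### 3.1 Notations

**Oracle.** We write $\partial$ for the Clarke subdifferential (Clarke, 1990). The set $\partial R(y)$ is the convex hull of the *limiting gradients*, which are the limits of gradients at points tending to $y$. A point $w$ is stationary if $0\in\partial f(w)$. A call at $y$ returns $R(y)$ and a measurably chosen $a\in\partial R(y)$, equal to $\nabla R(y)$ when this gradient exists.

**Cutting planes.** A cutting plane built at $y$ is $c(v)=R(y)+\langle a,v-y\rangle$ with $a\in\partial R(y)$. It is called limiting if $a$ is a limiting gradient.

**Locality measure.** Following Kiwiel (1985), the locality of $c$ at $w$ is

$$\alpha=\max\Big\{|R(w)-c(w)|,\ \frac\lambda2\|y-w\|^2\Big\}.$$

**Bundle and gap.** A bundle at $w$ is a finite family of cutting planes $c_j$ with convex weights $\theta_j$. Its aggregates are $\tilde a=\sum\theta_ja_j$ and $\tilde\alpha=\sum\theta_j\alpha_j$, and its gap is

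$$\gamma=\frac1{2\lambda}\|\lambda w+\tilde a\|^2+\tilde\alpha.\tag{3}$$

Put $\tilde w=-\tilde a/\lambda$. Since $\sum\theta_jc_j(w)\ge R(w)-\tilde\alpha$, completing the square gives

$$\frac\lambda2\|v\|^2+\sum_j\theta_jc_j(v)\ \ge\ f(w)-\gamma+\frac\lambda2\|v-\tilde w\|^2\quad\text{for all }v.\tag{4}$$

As in NRBM, the gap is the difference between $f(w)$ and the minimum of a regularized model, here the right side of (4). We call $w$ **$\epsilon$-certified** if some bundle at $w$ has gap at most $\epsilon$.

**Nearly stationary values.** Let $w_1$ be the initial point. Let $V(\gamma)$ be the set of values $f(w)\le f(w_1)$ for which some bundle of limiting cutting planes at $w$ has gap at most $\gamma$. Let $N(\gamma)\ge1$ be the least number of intervals of length $\gamma$ covering $V(\gamma)$, and put

$$H(\epsilon)=\sum_{k\ge1}2^{-k}N(2^k\epsilon)\ \ge 1.$$

Measuring nearly critical values by covering numbers goes back to Yomdin (1983).

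### 3.2 Algorithm

RRBM builds its next cutting plane at a random point in the direction of $\tilde w$, and it never modifies a slope. Sampling along a segment is due to Zhang et al. (2020). Perturbing the segment to meet points of differentiability is due to Davis et al. (2022) and Tian et al. (2022).

**Algorithm 1 (RRBM).** The input is $w_1$, $\lambda$ and $\epsilon\ge0$. Call the oracle at $w_1$, obtaining $a$, and set $(\tilde a,\tilde\alpha)=(a,0)$. For $t=1,2,\dots$:

1. Compute the gap $\gamma_t$ at $w_t$ by (3). If $\gamma_t\le\epsilon$, return $w_t$.
2. Put $d=-\tilde a/\lambda-w_t$. Draw independently $\xi$ uniform in the unit ball and $s$ uniform in $[0,1/4]$. Put $d'=d+\|d\|\xi/t$.
3. Call the oracle at $y=w_t+sd'$. The new cutting plane has slope $a$ and locality $\alpha$ at $w_t$.
4. *Descent step.* If $f(y)\le f(w_t)-\gamma_t/24$, set $w_{t+1}=y$ and $(\tilde a,\tilde\alpha)=(a,0)$.
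5. *Null step.* Otherwise set $w_{t+1}=w_t$. Replace $(\tilde a,\tilde\alpha)$ by $(1-\theta)(\tilde a,\tilde\alpha)+\theta(a,\alpha)$, where $\theta\in[0,1]$ minimizes the resulting gap.

Almost surely, $(\tilde a,\tilde\alpha)$ always represents a bundle of limiting cutting planes at $w_t$. Indeed, if $d\ne0$ then $y$ has a density, and Rademacher's theorem applies. A subgradient taken at $w_t$ itself is a mixture of limiting gradients, each of locality zero.

## 4. Convergence analysis for RRBM

Section 4.1 discusses the assumptions and Section 4.2 bounds the progress of one iteration. The rate and the stationarity of cluster points follow in Sections 4.3 and 4.4. Section 4.5 proves the lower bound, and Section 4.6 strengthens the certificate.

### 4.1 Assumptions

Do and Artières (2012b) use two hypotheses:

- H1: $R$ is $G$-Lipschitz.
- H2: the case NullStep2, in which NRBM changes the slope of a new cutting plane, occurs finitely often.

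We use only H1. As they do, we enlarge $G$ if necessary so that $\lambda\|w_1\|\le G$. Some change to the algorithm is unavoidable, as the next result shows.

**Proposition 4.1** *For every $\kappa\in(0,1)$ there is a Lipschitz risk, convex up to a smooth $\kappa$-Lipschitz term, on which the gap of NRBM tends to zero while its best solution stays at a non-stationary point.*

**Proof** Take $\lambda=1$ and $R(x,z)=\max(x,z)-\kappa(\sqrt{1+x^2}-1)$. Start at the origin with the subgradient $(1,0)$. The origin is not stationary, because $\partial f(0)$ is the segment from $(1,0)$ to $(0,1)$.

The first trial point is $(-1,0)$. At any trial point $w=(-x,0)$ with $0<x\le1$ we have $f(w)>0=f(0)$, so the step is null. The gradient $a$ of $R$ satisfies $\langle a,w\rangle<0$, and the raw offset is $\kappa(1-(1+x^2)^{-1/2})>0$.

The bounds in Eq. (6) of Do and Artières (2012b) are $U=-x^2/2$ and $L=U-\langle a,w\rangle>U$. The offset exceeds $U$, which is a conflict. (Their Algorithm 2 prints this test with the inequality reversed; we follow their Eq. (6).) Since $L>U$, NullStep2 adds the constant cutting plane $-x^2/2$.

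By induction, the next trial point is $(-x^2/2,0)$ and the gap is $x^2/2-x^4/8$. The gap tends to zero and the best solution never moves. ■

There is a second difficulty. The locality measure of NRBM sums squared steps, so it need not dominate the squared distance, as Eq. (45) of their report requires. We therefore use actual distances and rely on none of their results. We use randomness because deterministic methods need exponentially many calls to find Goldstein points of Lipschitz functions (Kornowski, 2026b; Ding and Yuan, 2026).

### 4.2 Preliminary results

If $f(w)\le f(w_1)$, then $\frac\lambda2(\|w\|^2-\|w_1\|^2)\le G(\|w\|+\|w_1\|)$. Hence, throughout the run,

$$\|w_t\|\le 3G/\lambda,\qquad \|\lambda w_t+a\|\le4G,\qquad\gamma_t\le8G^2/\lambda.\tag{5}$$

The last bound holds after each reset of the bundle, and null steps do not increase the gap.

The first two lemmas describe what a small gap certifies.

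**Lemma 4.1** *If $w$ is $\gamma$-certified, then*

$$f(w)-\min f\le\gamma+4\kappa\sqrt{\gamma/\lambda}+2\kappa^2/\lambda\le2\gamma+6\kappa^2/\lambda.$$

**Proof** By the sum rule, a cutting plane built at $y_j$ satisfies $c_j(v)\le R(v)+2\kappa\|v-y_j\|$. By (3) and the Cauchy–Schwarz inequality,

$$\sum\theta_j\|v-y_j\|\le\|v-\tilde w\|+\|\tilde w-w\|+\sqrt{2\tilde\alpha/\lambda}\le\|v-\tilde w\|+2\sqrt{\gamma/\lambda}.$$

Insert this in (4) and use $\frac\lambda2r^2-2\kappa r\ge-2\kappa^2/\lambda$. ■

**Lemma 4.2** *If $v_k\to\bar w$ and $v_k$ is $\epsilon_k$-certified with $\epsilon_k\to0$, then $\bar w$ is stationary.*

**Proof** Suppose not. Separation and upper semicontinuity of $\partial R$ give a unit vector $e$ and $b,r>0$ such that $\langle\lambda w+a,e\rangle\ge b$ whenever $w,y$ are within $2r$ of $\bar w$ and $a\in\partial R(y)$.

Let $\|v_k-\bar w\|\le r$. In the bundle at $v_k$, the planes built farther than $r$ from $v_k$ have total weight at most $2\epsilon_k/(\lambda r^2)$. Any two slopes differ by at most $2G$, so

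$$\sqrt{2\lambda\epsilon_k}\ge\langle\lambda v_k+\tilde a,e\rangle\ge b-\frac{4G\epsilon_k}{\lambda r^2}.$$

This fails for large $k$. ■

The next lemma replaces both H2 and the classical line search. A useful cutting plane may be very unlikely, but in that case it cuts deeply enough to compensate. To show this, we integrate only over the part of the segment where $f$ is close to $f(w_t)$.

Put $Z_t=\gamma_t$ at a descent step and $Z_t=\gamma_t-\gamma_{t+1}$ at a null step. Thus $0\le Z_t\le\gamma_t$.

**Lemma 4.3** *If $t\ge46G/\sqrt{\lambda\gamma_t}$, then, conditionally on the past,*

$$\mathbb E Z_t\ge\frac{\lambda\gamma_t^2}{512G^2}.$$

**Proof** Write $w=w_t$, $\gamma=\gamma_t$, $b=\gamma/24$, $P=\frac\lambda2\|d\|^2$ and $P'=\frac\lambda2\|d'\|^2$. Condition also on $d'$, and let $\varphi(s)=f(w+sd')-f(w)$.

If a descent step has probability at least $1/2$, then $\mathbb EZ_t\ge\gamma/2$, which suffices by (5). We may therefore assume that $\{s\in[0,1/4]:\varphi(s)>-b\}$ has length at least $1/8$.

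Put $g=\lambda w+a$. Expanding (3), a null step with weight $\theta$ produces a gap of at most

$$\gamma-\theta\ell+2\theta^2G^2/\lambda,\qquad\text{where }\ \ell=\gamma+P+\langle g,d\rangle-\alpha.\tag{6}$$

By the theorems of Rademacher and Fubini, for almost every $d'$ and almost every $s$,

$$\varphi'(s)=\langle g,d'\rangle+2sP',\qquad R(w)-c(w)=s\varphi'(s)-\varphi(s)-s^2P'.$$

These identities are trivial if $d=0$. They imply $\alpha\le|\varphi|+|\varphi'|/4+s^2P'$.

The assumption on $t$ gives $|\langle g,d-d'\rangle|\le4G\sqrt{2\gamma/\lambda}/t\le3b$. Together with (5) it also gives $t\ge3$, so $(2s+s^2)P'\le\frac9{16}(1+1/t)^2P\le P$. Consequently, at almost every $s$ with $|\varphi(s)|<b$,

$$\ell\ge20b+\varphi'-|\varphi'|/4,\qquad\text{and hence}\qquad\ell_+\ge\tfrac34(\varphi'+16b).\tag{7}$$

Let $s_0$ be the first point of $[0,1/4]$ where $\varphi=b$, or $1/4$ if there is none. Let $B=\{s\in[0,s_0):\varphi(s)>-b\}$. On $B$ the step is null and $|\varphi|<b$. Integrating the derivative of the Lipschitz function $\max(\varphi,-b)$ gives

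$$\int_B\varphi'=\max(\varphi(s_0),-b).$$

If $\varphi(s_0)=b$, this integral equals $b$. Otherwise it is at least $-b$, and $B$ has length at least $1/8$. In both cases $\int_B(\varphi'+16b)\ge b$.

The density of $s$ is $4$, so (7) yields $\mathbb E[\ell_+1_B]\ge3b=\gamma/8$. By (6), $Z_t\ge\theta\ell_+1_B-2\theta^2G^2/\lambda$ for every fixed $\theta\in[0,1]$. Take $\theta=\lambda\gamma/(32G^2)$, which is at most $1/4$ by (5), and average. ■

### 4.3 Convergence Rate

We combine the reciprocal-gap argument of convex bundle methods (Teo et al., 2007) with a count of the nearly stationary values that the run can cross.

**Theorem 4.1** *Assume H1, and let $0<\epsilon\le G^2/\lambda$ and $0<\zeta<1$. With probability at least $1-\zeta$, Algorithm 1 returns an $\epsilon$-certified point after at most*

$$C\,\frac{G^2}{\lambda\epsilon}\Big(H(\epsilon)+\ln\frac1\zeta\Big)$$

*oracle calls, where $C$ is an absolute constant. The expected number of calls is $O(G^2H(\epsilon)/(\lambda\epsilon))$.*

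**Proof** Let $T$ be the first $t$ with $\gamma_t\le\epsilon$. This is also the number of calls. For $t<T$ put $Y_t=\epsilon Z_t/\gamma_t^2\in[0,1]$. We first show that, almost surely,

$$\sum_{t\le m}Y_t\le194H(\epsilon)\quad\text{for every }m<T.\tag{8}$$

Split $1,\dots,m$ into runs, each ending at a descent step or at $m$. Before the last index $j$ of a run we have $Z_t/\gamma_t^2\le1/\gamma_{t+1}-1/\gamma_t$. At the last index, $Z_j/\gamma_j^2\le1/\gamma_j$. The run therefore contributes at most $2\epsilon/\gamma_j$.

Consider the descent steps with $2^{k-1}\epsilon<\gamma_j\le2^k\epsilon$. Their values $f(w_j)$ belong to $V(2^k\epsilon)$ and are more than $2^k\epsilon/48$ apart. There are at most $48N(2^k\epsilon)$ of them, so their runs contribute at most $192\cdot2^{-k}N(2^k\epsilon)$. The final run contributes at most $2$. Summing over $k$ proves (8).

Put $t_0=\lceil46G/\sqrt{\lambda\epsilon}\rceil$ and $p=\lambda\epsilon/(512G^2)$, and set $Y_t=1$ for $t\ge T$. By Lemma 4.3, $Y_t$ has conditional mean at least $p$ for all $t\ge t_0$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

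$$\mathbb E\exp\Big(-\sum_{t=t_0}^{t_0+n-1}Y_t\Big)\le e^{-pn/2}.$$

Markov's inequality and (8) give $\Pr(T\ge t_0+n)\le\exp(194H(\epsilon)-pn/2)$. Both claims follow. ■

**Corollary 4.1** *We have $H(\epsilon)\le3+2\kappa^2/(\lambda\epsilon)$, so (2) holds. If $R$ is piecewise affine with finitely many pieces, then $H$ is bounded, and the expected number of calls is $O(1/\epsilon)$ with a constant depending on the instance.*

**Proof** Lemma 4.1 gives $N(\gamma)\le3+6\kappa^2/(\lambda\gamma)$, which proves the first claim. For the second, it remains to bound $N(\gamma)$ for small $\gamma$.

Every limiting cutting plane is one of the affine pieces $c_1,\dots,c_m$ of $R$. A bundle of gap at most $\gamma$ at $w$ thus gives weights with

$$\Big\|\lambda w+\sum\theta_ia_i\Big\|\le\sqrt{2\lambda\gamma},\qquad\sum\theta_i|R(w)-c_i(w)|\le\gamma.$$

Let $I=\{i:\theta_i>\sqrt\gamma\}$. For $i\in I$ we have $|R(w)-c_i(w)|\le\sqrt\gamma$. Hence $(w,R(w),\theta)$ satisfies the following linear system up to $O(\sqrt\gamma)$:

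$$\bar\theta\ge0,\quad\sum\bar\theta_i=1,\quad\bar\theta_i=0\ (i\notin I),\quad\lambda\bar w+\sum\bar\theta_ia_i=0,\quad c_i(\bar w)=\bar r\ (i\in I).$$

There are finitely many such systems, and the residual of an inconsistent one is bounded away from zero. So for small $\gamma$ this system is consistent. By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the residual. There is therefore a solution within $O(\sqrt\gamma)$ of $(w,R(w),\theta)$.

The system says that $\bar w$ minimizes $f_I=\frac\lambda2\|\cdot\|^2+\max_{i\in I}c_i$, and that

$$\frac\lambda2\|w\|^2+\sum\bar\theta_ic_i(w)=\min f_I+\frac\lambda2\|w-\bar w\|^2.$$

Moreover $|R(w)-\sum\bar\theta_ic_i(w)|\le\gamma+\|\bar\theta-\theta\|_1\sqrt\gamma=O(\gamma)$. Thus $V(\gamma)$ lies within $O(\gamma)$ of the finitely many numbers $\min f_I$. ■

### 4.4 Stationary Solution

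**Theorem 4.2** *Assume H1 and run Algorithm 1 with $\epsilon=0$. Almost surely, either it stops at a stationary point, or $(w_t)$ is bounded and all its cluster points are stationary.*

**Proof** If the algorithm stops, apply Lemma 4.2 to a constant sequence. Otherwise all gaps are positive, and Theorem 4.1, applied to a sequence of tolerances tending to zero, gives $\inf_t\gamma_t=0$ almost surely. Boundedness follows from (5).

If there are finitely many descent steps, then $w_t$ is eventually constant and its gap decreases to zero. Lemma 4.2 applies.

If there are infinitely many, their gaps have sum at most $24(f(w_1)-\min f)$ and so tend to zero. Each $w_t$ is certified by the gap of the descent step that eventually leaves it. Lemma 4.2 then applies to every convergent subsequence. ■

### 4.5 Optimality of the Rate

The next theorem holds even if the algorithm need not exhibit a bundle. We use the max construction of Nemirovski and Yudin (1983) and the random rotation argument of Carmon et al. (2020). The closest lower bounds are those of Kornowski (2026a), who also chains blocks of coordinates, and of Li and Pan (2026) for weakly convex functions. The construction below is designed to track $\kappa$.

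**Theorem 4.3** *There is an absolute constant $c_0>0$ with the following property. Let $0\le\kappa\le G$ and $0<\epsilon\le c_0G^2/\lambda$, and let $D$ be large enough. Consider any randomized algorithm making at most*

$$c_0\frac{G^2}{\lambda\epsilon}\Big(1+\frac{\kappa^2}{\lambda\epsilon}\Big)$$

*calls. There is a $G$-Lipschitz risk, convex up to a $\kappa$-Lipschitz term, on which its output is $\epsilon$-certified with probability at most $1/10$.*

**Proof** We build a risk whose certified points all have a large last coordinate, and then hide the coordinates. Start with $\lambda=1$, tolerance $\epsilon_0=10^{-7}$ and integers $k\ge n\ge2$.

*Construction.* Let $h(r)=|r-1/4|-1/2$. Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{3,\,24(r-1/8)_+\}$. Put $\nu=\epsilon_0/(3nk^{3/2})$ and $j(m)=\lceil m/k\rceil$. For $x\in\mathbb R^{nk}$ and $z\in\mathbb R^n$, define the convex functions

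$$S_j(z)=\sum_{l\le j}h(z_l),\qquad p(x,z)=\max_{m\le nk}\big[S_{j(m)}(z)-\sqrt k(x_m+3m\nu)\big],\qquad q(z)=\sum_l\chi(z_l).$$

The function $p$ is $2\sqrt k$-Lipschitz, and $q\ge0$ is $3\sqrt n$-Lipschitz with a $24$-Lipschitz gradient. Let $U$ have $nk+n$ orthonormal columns in $\mathbb R^D$. Write $(x,z)=U^\top w$, put $B=100\sqrt k$, and set

$$R(w)=\max\{p(x,z),\,4\sqrt k(\|w\|-B)\}-\max\{q(z),\,6\sqrt n(\|w\|-B)\}.$$

This risk is $10\sqrt k$-Lipschitz and convex up to a $6\sqrt n$-Lipschitz term. It equals $p-q$ when $\|w\|\le13\sqrt k$, and it does not depend on $U$ when $\|w\|>2B$.

*Certified points have $z_n>1/8$.* Suppose that $w$ is $\epsilon_0$-certified and $z_n\le1/8$. By (3), $\|w\|\le11\sqrt k$.

Dropping the offsets $3m\nu$ raises $p$ by at most $\epsilon_0$. Without them, minimax duality shows that the minimum over $x$ of $\frac12\|(x,z)\|^2+p-q$ is

$$\Phi(z)=\tfrac12\|z\|^2-q(z)+\max_{\pi\ge0,\ \sum\pi_j=1}\Big[\sum_j\pi_jS_j(z)-\tfrac12\|\pi\|^2\Big].$$

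The unique maximizer has the form $\pi_j=(S_j(z)-\tau)_+$ for some $\tau$. The minimizer is $x_m=\pi_{j(m)}/\sqrt k$, of norm at most $1$.

Let $\|z'-z\|\le1$, let $x'$ be the corresponding minimizer, and put $w'=U(x',z')$. Then $\|w'\|\le13\sqrt k$. A cutting plane built at any $y$ satisfies

$$c(w')\le R(w')+24\|z'-z\|^2+24\|y-w\|^2.$$

For $\|y\|<B$, this follows from the convexity of the first maximum in $R$ and the smoothness of $q$. For $\|y\|\ge B$, it follows from $c(w')-R(w')\le20\sqrt k\|y-w'\|\le\|y-w\|^2$. Now (4), together with $f(w')\le\Phi(z')$ and $f(w)\ge\Phi(z)-\epsilon_0$, gives

$$\Phi(z')+24\|z'-z\|^2\ge\Phi(z)-50\epsilon_0.$$

Let $z^\circ$ minimize $\Phi+25\|\cdot-z\|^2$ on the unit ball about $z$. Then $\|z^\circ-z\|^2\le50\epsilon_0$, so $z^\circ$ is interior. Every right partial derivative of $\Phi$ at $z^\circ$ is therefore at least $-50\sqrt{50\epsilon_0}>-1/8$.

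Take $\pi$ and $S_j$ at $z^\circ$, and put $\Pi_l=\sum_{j\ge l}\pi_j$. The $l$-th right partial derivative is

$$z_l^\circ-\chi'(z_l^\circ)+\Pi_l\,h'_+(z_l^\circ).$$

If $\Pi_l\ge1/4$, this is at most $-1/8$ for $z^\circ_l<1/4$, and at most $-1/4$ for $1/4\le z_l^\circ<7/4$. So $\Pi_l\ge1/4$ forces $z_l^\circ\ge7/4$, and hence $h(z_l^\circ)\ge1$.

Let $l$ be the last index with $\Pi_l\ge1/4$. Since $z_n^\circ<7/4$, we have $l<n$. For $j<l$ we have $S_j\le S_l-1$, so $\pi_j=0$. Hence $\pi_l=1-\Pi_{l+1}>3/4$. But $S_{l+1}\ge S_l-1/2$ then gives $\pi_{l+1}>1/4$, a contradiction.

*Hiding the coordinates.* Let the oracle return the gradient where it exists and the least-norm subgradient elsewhere. Its answer then depends only on the risk near the query.

Let $R_t$ be obtained by deleting the pieces $m>t$ of $p$ and the terms $l>j(t)$ of $q$. Suppose that $|x_m|\le\nu$ for all $m\ge t$ and $|z_l|\le\nu$ for all $l>j(t)$. Then the deleted pieces lie strictly below piece $t$, and the deleted terms vanish locally. So $R_t=R$ near such a point. The same holds when $\|w\|>2B$.

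Fix the coins of an algorithm making at most $(n-1)k$ calls, and treat its output as one more query. Draw $U$ uniformly, and answer call $t$ using $R_t$. Query $t$ then depends only on the columns belonging to $x_1,\dots,x_{t-1}$ and $z_1,\dots,z_{j(t-1)}$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $D-2nk$.

If the query has norm at most $2B$, its inner product with such a column exceeds $\nu$ in absolute value with probability at most $4B^2/(\nu^2(D-2nk))$. For large $D$, a union bound excludes all these events with probability at least $9/10$. In that case the simulated run is the true run. Its output has norm above $2B$ or has $|z_n|\le\nu$, so it is not $\epsilon_0$-certified. Averaging over the coins gives a fixed $U$ with the same failure probability.

*The convex case.* Take $n=1$ and omit $z$, $S_1$ and the second maximum in $R$. Then $R$ is convex and $\min f\le-1/2$, whereas $f\ge-2\epsilon_0$ if $|x_k|\le\nu$. Lemma 4.1 and the same hiding argument show that $k-1$ calls do not suffice.

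*Scaling.* Replace $R(w)$ by $(\epsilon/\epsilon_0)R(w\sqrt{\epsilon_0\lambda/\epsilon})$. With regularization $\lambda$, this multiplies gaps by $\epsilon/\epsilon_0$ and Lipschitz constants by $\sqrt{\lambda\epsilon/\epsilon_0}$. Choose

$$k=\Big\lfloor\frac{\epsilon_0G^2}{100\lambda\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac{\epsilon_0\kappa^2}{100\lambda\epsilon}\Big\rfloor.$$

Use the first construction if $n\ge2$ and the convex one otherwise. ■

### 4.6 Extension to a Trust Region Variant

The gap controls the cutting planes on average. With more memory we can control each of them, and the regularizer is no longer needed.

Call $x$ **$(\delta,\eta)$-flat** for a function $F$ if there are points $y_j$ within $\delta$ of $x$, subgradients $g_j\in\partial F(y_j)$ and convex weights $\theta_j$ such that

$$\Big\|\sum\theta_jg_j\Big\|\le\eta,\qquad|F(y_j)-F(x)|\le\delta\eta,\qquad|\langle g_j,y_j-x\rangle|\le\delta\eta\quad\text{for every }j.$$

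The first condition is Goldstein stationarity. For $L$-Lipschitz $F$, that condition alone bounds the other two quantities only by $L\delta$. Obtaining flatness by shrinking the radius to $\delta\eta/L$ multiplies the known complexity bounds by $L/\eta$. We reduce this factor to a logarithm.

Put $\mu=\eta/\delta$ and $\sigma=\delta\eta/100$. For an oracle answer $g$ at $y$, let

$$m_y(x)=F(y)+\langle g,x-y\rangle+\frac\mu2\|x-y\|^2.$$

**Algorithm 2.** The first center is $w_1$. A cycle with center $w$ starts from $M=m_w$ and repeats:

1. Let $x$ minimize $M$ on the ball of radius $0.4\delta$ about $w$. Put $v=M(x)-F(w)$.
2. If $x$ or $(w+x)/2$ has value at most $F(w)-\sigma$, start a new cycle centered there.
3. If $F(x)\le M(x)+3\sigma$, return $x$.
4. Put $\tau=1/2$ if $v\le-7\sigma$, and $\tau=\eta/(400L)$ otherwise. Draw $s\in[0,1-\tau]$ with density proportional to $1/(1-s)$. Independently draw $\xi$ uniform in the ball of radius $\sigma/(8L)$. Query $y=w+\xi+s(x-w)$.
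5. If $|F(y)-F(w)|\le8\sigma$ and $m_y(w)\le F(w)+2\sigma$, replace $M$ by $\max(M,m_y)$.

**Theorem 4.4** *Let $0<\eta\le L$ and $\Delta=F(w_1)-\inf F<\infty$. Suppose that $F$ is $L$-Lipschitz on every ball of radius $\delta$ centered in $\{F\le F(w_1)\}$. Then Algorithm 2 returns a $(\delta,\eta)$-flat point after an expected number of calls*

$$O\!\left(\Big(1+\frac{\Delta}{\delta\eta}\Big)\frac{L^2}{\eta^2}\ln\frac{2L}\eta\right).$$

**Proof** Fix a cycle and normalize $F(w)=0$. All points used lie within $\delta/2$ of $w$, where every $m_y$ is $2L$-Lipschitz. Put $P=\frac\mu2\|x-w\|^2\le8\sigma$. Strong convexity and step 5 give $v+P\le M(w)\le2\sigma$. Also $v\ge m_w(x)\ge-0.4L\delta$. Hence $\gamma:=3\sigma-v$ lies in $[\sigma,L\delta]$.

*The output is flat.* At termination, $-\sigma<F(x)\le v+3\sigma$. Thus $v>-4\sigma$ and $P<6\sigma$, so $x$ is interior to the trust region. The active pieces then admit weights with $\sum\theta_j(g_j+\mu(x-y_j))=0$, which gives $\|\sum\theta_jg_j\|\le\eta$. Moreover $|F(y_j)-F(x)|\le13\sigma$. Finally, $m_{y_j}(x)=v$ gives $|\langle g_j,x-y_j\rangle|\le12\sigma+\delta\eta/2\le\delta\eta$.

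*Progress in steps 4 and 5.* Let $z=\max(v+2\sigma,-5\sigma)\in[-5\sigma,4\sigma]$, and define

$$Q(s)=(1-s)\sigma+sz-s(1-s)P,\qquad\psi(s)=F(w+\xi+s(x-w))-Q(s).$$

On $[0,1]$ we have $|Q|\le7\sigma$, and $\psi$ is $L\delta$-Lipschitz. Translation by $\xi$ changes $F$ and $m_y$ by at most $\sigma/4$. Since the tests in steps 2 and 3 failed, $F(x)\ge z+\sigma$. Hence $\psi(0)\le-3\sigma/4$ and $\psi(1)\ge3\sigma/4$. If $v\le-7\sigma$, then $Q(1/2)\le-2\sigma$, so also $\psi(1/2)\ge3\sigma/4$.

For either value of $\tau$ we obtain $\psi(1-\tau)\ge\sigma/2$. Therefore

$$\int_A\psi'\ge\sigma,\qquad\text{where }\ A=\{s\le1-\tau:\ |\psi(s)|<\sigma/2,\ \psi'(s)\ge0\}.$$

For almost every $(\xi,s)$, $F$ is differentiable at $y$. Along the sampled line, $m_y$ and $Q$ have the same second derivative, so

$$m_y(w+\xi+r(x-w))=Q(r)+\psi(s)+(r-s)\psi'(s).$$

Let $s\in A$. Taking $r=0$ gives $m_y(w)\le2\sigma$. Since also $|F(y)|\le8\sigma$, step 5 accepts the piece. Taking $r=1$ gives

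$$\ell:=m_y(x)-v\ \ge\ z-v-\tfrac34\sigma+(1-s)\psi'(s)\ \ge\ \gamma/8+(1-s)\psi'(s),$$

where we used $z-v=\max(2\sigma,\gamma-8\sigma)$. Thus $\ell^2\ge\gamma(1-s)\psi'(s)/2$, and

$$\mathbb E[\ell^21_A]\ge\frac{\gamma\sigma}{2\ln(1/\tau)}.$$

At a point of the trust region at distance $\rho$ from $x$, the updated model is at least $v+\mu\rho^2/2+(\ell-4L\rho)_+$. Since $\ell\le2L\delta\le16L^2/\mu$, this is at least $v+\mu\ell^2/(32L^2)$. Hence $\gamma$, which never increases within a cycle, decreases in expectation by at least $\eta^2\gamma/(6400L^2\ln(1/\tau))$.

*Counting.* Put $\Lambda=\ln(400L/\eta)$. The potential $\ln(\gamma/\sigma)+\Lambda\min(\gamma/\sigma,10)$ lies in $[0,11\Lambda]$. Its expected decrease is at least $\eta^2/(6400L^2)$, through the first term when $\gamma\ge10\sigma$ and through the second otherwise. A cycle therefore takes $O(\Lambda L^2/\eta^2)$ calls in expectation. There are at most $1+\Delta/\sigma$ cycles. ■

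For problem (1), start Algorithm 2 from the output of Algorithm 1, with $L=5G$, $\delta=\frac13\sqrt{\epsilon/\lambda}$ and $\eta=\lambda\delta$. Lemma 4.1 gives $\Delta\le2\epsilon+6\kappa^2/\lambda$, so the total expected cost is (2) times one logarithm. A flat point for these parameters has a bundle of gap at most $2\eta^2/\lambda+2\delta\eta+\lambda\delta^2/2\le\epsilon$. By Theorem 4.3, the cost is optimal up to that logarithm. We do not know whether the logarithm is necessary.

## References

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

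Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non-convex risks. *JMLR*, 13:3539–3583, 2012a.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non convex risks: additional material to the JMLR paper. LIP6 report, 2012b.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Springer, 1985.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.

G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

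J. Liang, R. Monteiro, and H. Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. H. Teo, Q. V. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. *KDD*, 2007.

L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *ICML*, 2022.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

*A parameter-free anytime algorithm for Goldstein stationarity*. arXiv:2612.10233, 2026.
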